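# The Exact Treewidth Cost of Removing Recursion: What Do Cycles and Reachability Save Without Guessing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Positive cycles let a normal logic program encode a Boolean formula with a logarithmic saving in treewidth (Hecher 2023). That encoding guesses. We ask how much cycles can save in programs that only compute, that is, in stratified programs with input atoms. Suppose such a program has a tree decomposition of width $k$ whose bags meet each strongly connected component in at most $\iota$ atoms, where $15\le\iota\le k$. We determine the worst-case treewidth of the best equivalent acyclic program. It is $\Theta(k\log\iota)$ for symmetric recursion, $\Theta(k\iota)$ for linear recursion, and $\Theta(k2^\iota/\iota^{3/2})$ in general. In particular, Boolean circuits for reachability in the subgraphs of a digraph of treewidth $k$ need treewidth $\Theta(k^2)$ in the worst case, although $O(k\log k)$ bits of communication suffice across each bag. The lower bounds are unconditional and allow the acyclic program any size and any decomposition. Our hard instances have size at least exponential in $k$.

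## 1 Introduction

Answer Set Programming (ASP) offers two kinds of circular definitions. Cycles through negation make choices, and positive cycles express recursion. Stratified programs have only the second kind. Once its input atoms are set, a stratified program has exactly one answer set, so it defines a Boolean function. Such programs are basic to Datalog and probabilistic logic programming, where a common inference method removes the recursion and then exploits the treewidth of the resulting circuit.

**Example 1 (Reachability).** Let $G$ be a digraph with vertices $s$ and $d$. Give each arc $(u,v)$ an input atom $x_{uv}$, and take the rules $r_s\leftarrow$ and $r_v\leftarrow r_u,x_{uv}$. Then $r_d$ holds exactly if the selected arcs contain a path from $s$ to $d$. If $G$ has treewidth $k\ge2$, so does this program. The recursion can be removed by computing a reachability matrix for each bag, at the price of treewidth $O(k^2)$.

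If the target may guess, the price of recursion is a logarithmic factor. Normal programs of treewidth $k$ translate to SAT with treewidth $O(k\log k)$ (Hecher 2022). This improves to $O(k\log\iota)$ if each bag meets each strongly connected component (SCC) in at most $\iota$ atoms (Fandinno and Hecher 2021). In the other direction, Hecher (2023) uses reachability to lower the treewidth of a formula from $k$ to $O(k/\log k)$. All three translations guess orderings. This suggests the following questions.

- How much treewidth can recursion save when neither program may guess?
- Are the matrices of Example 1 necessary? A circuit can send information back and forth across a bag, so it need not summarize a whole side.
- How does the answer depend on $\iota$?

**Contributions.** We answer these questions up to constant factors. The terms below are defined in Section 2. Linear recursion corresponds to directed reachability, and symmetric recursion to undirected reachability.

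**Theorem 1 (Cost of Removing Recursion).** *Let $15\le\iota\le k$. Consider the programs of one of the following kinds that have a tree decomposition of width at most $k$ and tightness width at most $\iota$. The largest acyclic treewidth of a function they compute is as follows.*

| Kind of program | Largest acyclic treewidth | Case $\iota=k$ |
|---|---|---|
| symmetric | $\Theta(k\log\iota)$ | $\Theta(k\log k)$ |
| linear | $\Theta(k\iota)$ | $\Theta(k^2)$ |
| general stratified | $\Theta(k2^\iota/\iota^{3/2})$ | $\Theta(2^k/\sqrt k)$ |

*The constants are absolute. The lower bounds are attained by programs without negation.*

We draw two consequences.

- The quadratic bound holds already for the programs of Example 1 and for arbitrary Boolean circuits.
- Two recursive body atoms per rule are enough for the general bound.

Thus the best possible savings without guessing take treewidth $K$ to $\Theta(K/\log K)$, to $\Theta(\sqrt K)$, and to $\log K+\frac12\log\log K\pm O(1)$, respectively. These savings are attained for particular functions, whereas Hecher's reduction applies to every formula.

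**Related Work.** The closest result is due to Amarilli et al. (2017, Theorem 58 of the extended version). They convert monotone cyclic circuits of treewidth $k$ into acyclic circuits of treewidth $2^{k^{O(1)}}$. Our upper bound follows the same dynamic programming approach with a more exact count of states. The main contribution here is the lower bound. Eiter, Hecher, and Kiesel (2021) remove cycles by unfolding, with a treewidth guarantee that depends on the dependency graph. The least treewidth of a circuit for a function was studied by Jha and Suciu (2012) and by Bova and Szeider (2017).

The usual lower bound method is two-party communication across one bag. For undirected reachability this costs $\Theta(k\log k)$ bits (Hajnal, Maass, and Turán 1988), in line with the first row. It never costs more for negation-free programs, since the parties can take turns announcing newly derived bag atoms. The other two rows therefore need a different argument.

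We adapt several known ideas. Our nested lookups resemble the tree evaluation problem (Cook et al. 2012), and our adversary is in the tradition of pointer chasing (Nisan and Wigderson 1993). The cost of fixing an evaluation order in advance also appears in node listings (Kennedy 1975) and sweeping automata (Sipser 1980). Programmable inputs are a standard way to handle an unknown partition of the variables (Lam and Ruzzo 1992).

The optimality results of Hecher (2023) assume the Exponential Time Hypothesis, which has since been reported refuted (see the account in E S et al. 2026). Our bounds use no complexity assumption.

## 2 Preliminaries

Logarithms have base 2, and $[m]=\{1,\dots,m\}$.

**Tree Decompositions (TDs).** A TD $(T,\chi)$ of a graph assigns a bag $\chi(t)$ of vertices to each node $t$ of a rooted tree $T$. Each edge lies in some bag, and the nodes containing any one vertex form a nonempty subtree. The width is the largest bag size minus one, and the treewidth is the least width of a TD. By duplicating nodes, we may assume that each node has at most two children. The treewidth of a digraph is that of its underlying graph.

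**Programs with Inputs.** A program $\Pi$ is a finite set of rules $a\leftarrow b_1,\dots,b_i,\neg c_1,\dots,\neg c_j$. It comes with a set of *input atoms*, which occur in no head, and a non-input atom $\mathit{goal}$. Its *primal graph* has all atoms as vertices and joins those that share a rule. TDs and treewidth of $\Pi$ refer to this graph.

The *dependency graph* has an arc from every body atom of a rule, negated or not, to the head. The program is *stratified* if no cycle uses an arc arising from negation. It is *acyclic* if there is no cycle at all. Acyclicity is stronger than tightness, which still permits guessing through negative cycles.

Given the true inputs as facts, a stratified program has a unique answer set. It is obtained by taking least models SCC by SCC in topological order. We write $f_\Pi$ for the function that maps the inputs to the value of $\mathit{goal}$.

**Kinds of Recursion.** A body atom is *recursive* if it lies in the SCC of the head. A stratified program is *linear* if each rule has at most one recursive atom. It is *symmetric* if, in addition, each rule $a\leftarrow b,\gamma$ with $b$ recursive is accompanied by $b\leftarrow a,\gamma$ (cf. Egri, Larose, and Tesson 2007). Following Fandinno and Hecher (2021), the *tightness width* of a TD is the largest number of atoms that a bag shares with an SCC.

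**Acyclic Treewidth.** For a Boolean function $f$, let $\mathrm{atw}(f)$ be the least treewidth of an acyclic program computing $f$. The program may use negation and any number of auxiliary atoms.

Up to a constant factor, this is also the least treewidth of a circuit for $f$ over $\wedge,\vee,\neg$, with unbounded fan-in and one source per variable. Indeed, a circuit of treewidth $K$ gives a program of treewidth at most $2K+1$. An OR gate $y$ becomes rules $y\leftarrow x$, an AND gate becomes rules $\bar y\leftarrow\neg x$ and $y\leftarrow\neg\bar y$, and a NOT gate becomes $y\leftarrow\neg x$. Conversely, one gate for each atom, negated atom and rule turns a program of treewidth $K$ into a circuit of treewidth at most $2K+2$.

## 3 Forcing Large Treewidth via Nested Lookups

We build a program that stores tables at the leaves of a tree. Its inputs determine both the tables and the way in which lookups supply addresses to other lookups. An acyclic program has to consult the leaves in an order that is fixed in advance. If its treewidth is small, it consults each leaf too rarely to learn all tables there. We then nest the lookups so that some address arrives after the last visit to its table.

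### 3.1 A Program That Routes Its Own Lookups

**Tables.** For each kind of recursion we fix an address length $m\ge2$, a set of *ports*, a set $E$ of rules over the ports called *entries*, and a family $\mathcal F\subseteq2^E$ of *tables*. Each table $F$ denotes a function of an address $\alpha\in\{0,1\}^m$.

- *General.* The ports are $\mathit{out},b^1,\dots,b^m$. There is an entry $\mathit{out}\leftarrow\{b^i:i\in S\}$ for each $S\subseteq[m]$ of size $\lfloor m/2\rfloor$. Every subset of $E$ is a table. We put $F(\alpha)=1$ if $\alpha$ is 1 on the set $S$ of some entry of $F$.
- *Linear.* Here $m=2r$, and the ports are $\mathit{in},\mathit{out},a^1,\dots,a^m,b^1,\dots,b^m$. The entries are $a^j\leftarrow b^i$ for $i\le r<j$. Every subset of $E$ is a table. We put $F(\alpha)=1$ if $\alpha_i=\alpha_j=1$ for some entry $a^j\leftarrow b^i$ of $F$.
- *Symmetric.* This is as in the linear case, with $r\ge2$, but only the perfect matchings between $[r]$ and $[m]\setminus[r]$ are tables.

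Evaluating $F$ on the characteristic vector of an entry shows whether the entry belongs to $F$. Hence distinct tables denote distinct functions. Put $L=\log|\mathcal F|$. In the three cases,
$$L=\binom m{\lfloor m/2\rfloor},\qquad L=r^2,\qquad L=\log r!.$$

**Atoms.** Fix a number $g\ge1$ of *layers*. Let $R$ be the complete $(gm+1)$-ary tree of height $h=\lfloor g^2L/2\rfloor+2$, where leaves have height 0. Let $n$ be its number of leaves, and put $\lambda=(2^g-1)|E|$.

- Each leaf $p$ has a set $X_p$ of $16n^2\lambda$ input atoms, called *data atoms*.
- For each node $v$ and layer $c\in[g]$, there is a copy $y_{v,c}$ of each port $y$. There are also two *selectors* $z^0_{v,c}$ and $z^1_{v,c}$.
- For each data atom $x$, layer $c$ and string $w\in\{0,1\}^{c-1}$, there are atoms $e_{x,w}$ and $e'_{x,w}$.

The *atoms of layer $c$* are its ports and its atoms $e_{x,w},e'_{x,w}$. Selectors do not count as atoms of a layer.

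**The Program.** We give the linear case first. The following rules are created for each layer $c$, whose index we omit. They range over all nodes $v$, children $u$ of $v$, leaves $p$, and all $i\in[m]$, $\beta\in\{0,1\}$, $x\in X_p$ and $w\in\{0,1\}^{c-1}$.

*Block 1: Constants and wires.*
$$\mathit{in}_v\leftarrow\qquad\qquad \mathit{out}_v\leftarrow\mathit{in}_v\tag{1}$$
$$\mathit{in}_u\leftarrow\mathit{in}_v\qquad\qquad \mathit{out}_v\leftarrow\mathit{out}_u\tag{2}$$
$$a^i_v\leftarrow a^i_u\qquad\qquad b^i_u\leftarrow b^i_v\tag{3}$$

*Block 2: Address bits and selectors.*
$$\mathit{in}_u\leftarrow a^i_v\qquad\qquad b^i_v\leftarrow\mathit{out}_u\tag{4}$$
$$z^\beta_v\leftarrow\mathit{out}_u\qquad\qquad z^\beta_u\leftarrow z^\beta_v\tag{5}$$

*Block 3: Tables.*
$$a^i_p\leftarrow\mathit{in}_p\ \ (i\le r)\qquad\qquad \mathit{out}_p\leftarrow b^i_p\ \ (i>r)\tag{6}$$
$$e_{x,w}\leftarrow B_p\qquad\qquad y_p\leftarrow e'_{x,w}\qquad\text{for each entry }y\leftarrow B\tag{7}$$
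$$e'_{x,w}\leftarrow e_{x,w},\ x,\ z^{w_1}_{p,1},\dots,z^{w_{c-1}}_{p,c-1}\tag{8}$$

*Block 4: Output.*
$$\mathit{goal}\leftarrow\mathit{out}_{\mathrm{root}(R)}\tag{9}$$

Here $B_p$ is the copy of $B$ at $p$. Every rule other than (8) also receives a fresh input atom in its body, called its *switch*. This completes the program $\Pi$ in the linear case.

In the symmetric case, each rule whose head and one body atom belong to the same layer is also added with these two atoms exchanged. In the general case, we omit (6) and all rules whose head is a port $\mathit{in}$ or $a^i$. The second rule of (1) then becomes the switched fact $\mathit{out}_v\leftarrow$.

**Plans.** We regard each leaf $p$ as a *player*. Its input consists of a table $F_{p,w}\in\mathcal F$ for every bit string $w$ of length less than $g$. Plans describe the computations on these tables that the switches can select.

**Definition 1.** A *$c$-plan at a node $v$* is one of the following.

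1. A constant 0 or 1, which is also its value.
2. A $c$-plan at a child of $v$, with the same value.
3. A *lookup*. It consists of a leaf $p$ in the subtree of a child $u$ of $v$, of $c$-plans $P_1,\dots,P_m$, and of $i$-plans $Q^0_i,Q^1_i$ for each $i<c$. These subplans lie at pairwise distinct children of $v$ other than $u$.

The value of a lookup is defined if all its subplans have defined values and $\mathrm{val}(Q_i^0)\ne\mathrm{val}(Q_i^1)$ for all $i<c$. In that case, let $w\in\{0,1\}^{c-1}$ be the string with $\mathrm{val}(Q_i^{w_i})=1$ for all $i<c$. The value is
$$F_{p,w}\bigl(\mathrm{val}(P_1),\dots,\mathrm{val}(P_m)\bigr).$$
The *players of a plan* are the leaves $p$ of all lookups nested in it.

### 3.2 Properties and Consequences of the Construction

**Lemma 1 (Width).** *The program $\Pi$ is negation-free and of the intended kind. If there are $\rho$ ports, it has a TD of width at most $g(\rho+5)$ and tightness width at most $\rho+3$.*

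*Proof.* Dependencies respect the order: inputs, layer 1, selectors with index 1, layer 2, and so on, ending with $\mathit{goal}$. Selectors with the same index depend on each other only downwards in $R$. So every SCC is a singleton or lies in one layer. The claim about the kind now follows by inspecting the rules.

Give each node $v$ of $R$ a bag with all its $g(\rho+2)$ ports and selectors. Connect it to the bag of each child $u$ by a path of bags as follows.

- Add the ports $\mathit{in}_u$ and $\mathit{out}_u$ of all layers.
- For each atom $a^i_v$, $b^i_v$ and $z^\beta_v$ in turn, add its copy at $u$ and then delete the atom itself.
- Delete the ports $\mathit{in}_v$ and $\mathit{out}_v$.

Below the bag of a leaf $p$, attach for each $x\in X_p$ a copy extended by $x$. Below that copy, attach for each $w$ a copy further extended by $e_{x,w}$ and $e'_{x,w}$. Add $\mathit{goal}$ to the root bag.

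These bags cover all rules apart from their switches. Each has at most $g(\rho+4)+1$ atoms, of which at most $\rho+3$ belong to any one layer. Finally, put each switch into its own pendant copy of a bag covering its rule. The width is at most $g(\rho+4)+1\le g(\rho+5)$. ∎

Any set $Y_p\subseteq X_p$ of $\lambda$ atoms can encode the input of player $p$. We use one atom for each pair of a string $w$ and an entry, true exactly if the entry belongs to $F_{p,w}$.

**Lemma 2 (Correctness).** *Fix such sets $Y_p$ and encodings, and let $P$ be a $c$-plan at the root. The inputs outside $\bigcup_pY_p$ can be fixed so that $f_\Pi=\mathrm{val}(P)$ whenever $\mathrm{val}(P)$ is defined.*

A *schedule* is a sequence $\pi(1),\dots,\pi(N)$ of players. A function is *computable along* $\pi$ if its value can be determined by asking, in each step $j$, one yes/no question about the input of player $\pi(j)$. The questions are arbitrary and may depend on earlier answers.

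**Lemma 3 (From Decompositions to Schedules).** *Let $\Pi'$ be an acyclic program of treewidth $K\ge1$, and let $X_1,\dots,X_n$ be disjoint sets of $16n^2\lambda$ input atoms each. There are sets $Y_p\subseteq X_p$ of size $\lambda$ and a schedule $\pi$ such that:*

1. *every player occurs at most $2(K+1)$ times in $\pi$;*
2. *however the inputs outside $\bigcup_pY_p$ are fixed, the resulting restriction of $f_{\Pi'}$ is computable along $\pi$ when player $p$ holds $Y_p$.*

Both lemmas are proved in the appendix. The schedule in Lemma 3 does not depend on the fixed inputs, so we may choose the plan after seeing it.

**A Game.** Fix a schedule $\pi$ of length $N$, and let $J_p=\{j:\pi(j)=p\}$. For a plan $P$ and $\tau\in[N+1]$, consider the following game.

In each step $j$ such that $\pi(j)$ is a player of $P$, a questioner asks any yes/no question about that player's input, and an adversary answers. Nothing happens in the other steps. Just before step $\tau$, or at the end if $\tau=N+1$, the questioner names a *target* in $\{0,1\}$. The adversary wins if some inputs are consistent with all her answers and give $P$ the target value.

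We say that $P$ *lasts until* $\tau$ if she has a winning strategy. Three facts follow directly from the definition.

- **(a)** A plan that can take both values lasts until 1.
- **(b)** A plan that lasts until $\tau$ lasts until every earlier time.
- **(c)** If $P$ lasts until $\tau\le N$ and $\pi(\tau)$ is not a player of $P$, then $P$ lasts until $\tau+1$.

The next lemma shows that a lookup prolongs the game unless its table is known when its address is settled. Each late selector halves what earlier questions have revealed about that table.

**Lemma 4 (Delay).** *Consider a $c$-plan that is a lookup with leaf $p$. Suppose that $P_1,\dots,P_m$ last until $\sigma_c$, and that $Q_i^0,Q_i^1$ last until $\sigma_i$ for each $i<c$. If*
$$\delta_c:=\sum_{j\in J_p,\ j<\sigma_c}2^{-|\{i<c\,:\,j<\sigma_i\}|}<L,$$
*then the lookup lasts until $\tau=\min(\{j\in J_p:j\ge\sigma_c\}\cup\{N+1\})$.*

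*Proof.* The subplans have disjoint sets of players, none of which contains $p$. The adversary answers for them with their winning strategies and names their targets herself.

For $p$ she maintains two sets. The set $W\subseteq\{0,1\}^{c-1}$ consists of the strings that agree with the bits $w_i$ she has chosen so far. The set $A$ consists of inputs of $p$ that are consistent with her answers and have pairwise distinct restrictions $(F_{p,w})_{w\in W}$. Define the *deficiency*
$$\Delta=|W|L-\log|A|.$$
Initially $W=\{0,1\}^{c-1}$, and $A$ has one input for each possible restriction. Thus $\Delta=0$.

When $p$ is questioned before step $\sigma_c$, she gives an answer shared by at least half of $A$ and discards the inputs that disagree. This increases $\Delta$ by at most 1.

Just before step $\min(\sigma_i,\sigma_c)$, she chooses $w_i$. Split $W$ into halves $W_0,W_1$ according to bit $i$. Let $A_\beta$ be the set of restrictions of members of $A$ to $W_\beta$. Since $|A|\le|A_0||A_1|$, some $\beta$ satisfies
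$$|W_\beta|L-\log|A_\beta|\le\Delta/2.$$
She sets $w_i=\beta$, replaces $W$ by $W_\beta$, and keeps one member of $A$ for each element of $A_\beta$. She names target 1 for $Q_i^\beta$ and target 0 for $Q_i^{1-\beta}$, as (b) permits. Choices due at the same time are made one after another.

Just before step $\sigma_c$, after all these choices, we have $W=\{w\}$. The contribution of a step $j<\sigma_c$ to $\Delta$ has been halved once for every $i<c$ with $j<\sigma_i$. Hence $L-\log|A|\le\delta_c<L$, so $|A|\ge2$.

She picks two members of $A$. Their tables $F_{p,w}$ differ at some address $\alpha$. She names the targets $\alpha_1,\dots,\alpha_m$ for $P_1,\dots,P_m$.

Player $p$ is not questioned in steps $\sigma_c,\dots,\tau-1$. Both inputs are therefore still consistent when her own target is named. From then on she answers according to the one whose table has the target value at $\alpha$. All subplans reach their targets, so the lookup reaches its target too. ∎

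**Lemma 5 (Some Plan Outlasts the Schedule).** *If $|J_p|\le gL/2$ for every player $p$, then for some $c$, some $c$-plan at the root lasts until $N+1$.*

*Proof.* Let $v$ have height at least 1. A lookup in layer $c$ needs $1+m+2(c-1)\le gm+1$ children, so it fits at $v$. With suitable constant subplans it takes both values. By (a), we may therefore define $\tau_c(v)$ as the latest time until which some $c$-plan at $v$ lasts. By item 2 of Definition 1, $\tau_c$ does not decrease towards the root.

Suppose that the lemma fails, so that all $\tau_c(v)\le N$. By (c), the player of step $\tau_c(v)$ is a leaf below $v$. Consequently, distinct siblings have distinct values of $\tau_c$.

Let $v$ have height at least 2. For $c=1,\dots,g$ in turn, let $S_c$ consist of the $m$ children of $v$ with the largest $\tau_c$ among those not yet chosen. Let $\sigma_c$ be the least value of $\tau_c$ on $S_c$. Exactly one child $u$ remains, and
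$$\tau_c(u)<\sigma_c\qquad\text{for all }c\in[g].$$

We claim that for every leaf $p$ below $u$, there is a layer $c$ with
$$J_p\cap\bigl(\tau_c(u),\tau_c(v)\bigr]\neq\emptyset.\tag{10}$$

Define $\delta_1,\dots,\delta_g$ as in Lemma 4. A step $j\in J_p$ contributes to $\delta_c$ exactly if $j<\sigma_c$. In increasing order of these $c$, its contributions are $1,\frac12,\frac14,\dots$, with sum less than 2. Thus $\sum_c\delta_c<gL$, and some $c$ has $\delta_c<L$.

Form a lookup in this layer at $v$ with leaf $p$. Take $P_1,\dots,P_m$ to be longest-lasting $c$-plans at the members of $S_c$. For $i<c$, take $Q_i^0,Q_i^1$ to be longest-lasting $i$-plans at two members of $S_i$. Lemma 4 gives
$$\min(\{j\in J_p:j\ge\sigma_c\}\cup\{N+1\})\le\tau_c(v)\le N.$$
Since $\sigma_c>\tau_c(u)$, this proves (10).

Now start at the root and repeatedly move to the remaining child $u$, until height 1 is reached. Let $p$ be a leaf below the last node. For this $p$, each of the $h-1>g^2L/2$ moves satisfies (10) in some layer. One layer $c$ therefore serves more than $gL/2$ moves. Their intervals are disjoint, because $\tau_c$ is monotone along the path. Hence $|J_p|>gL/2$, a contradiction. ∎

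**Theorem 2 (Lower Bound).** *The program $\Pi$ satisfies $\mathrm{atw}(f_\Pi)>gL/8$.*

*Proof.* Let $\Pi'$ be an acyclic program of treewidth $K$ computing $f_\Pi$. Since $f_\Pi$ is not constant, $K\ge1$. Suppose that $K\le gL/8$. Then $2(K+1)\le gL/2$.

Take the sets $Y_p$ and the schedule from Lemma 3. By Lemma 5, some plan $P$ at the root lasts until $N+1$. Fix the other inputs as in Lemma 2, and run the questioning strategy from Lemma 3. Let the adversary answer for the players of $P$, and answer for the other players according to arbitrary fixed inputs.

The $N$ answers determine the value of $f_{\Pi'}$. Yet they are consistent both with inputs that give $P$ the value 0 and with inputs that give it the value 1. This contradicts Lemma 2. ∎

## 4 Further Insights Into the Cost of Recursion

### 4.1 A Matching Upper Bound

**Theorem 3 (Upper Bound).** *Let $\Pi$ be a stratified program with a TD of width at most $k$ and tightness width at most $\iota$, where $k,\iota\ge2$. Then $\mathrm{atw}(f_\Pi)=O(k2^\iota/\iota^{3/2})$. The bound is $O(k\iota)$ if $\Pi$ is linear, and $O(k\log\iota)$ if $\Pi$ is symmetric.*

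*Proof.* Let $(T,\chi)$ be the TD, with at most two children per node. Assign each rule to a node whose bag covers it, sending rules with the same atoms to the same node.

*States.* Fix the inputs and an SCC $C$ of non-input atoms. Substituting the values of earlier SCCs turns the rules with head in $C$ into a negation-free program $H$ over $C$. Let $H_t$ be the part of $H$ assigned to the subtree of $t$. If $C_t=C\cap\chi(t)$ is nonempty, the *state* of $C$ at $t$ is the closure operator
$$\mathrm{cl}_t(S)=C_t\cap(\text{least model of }H_t\cup S),\qquad S\subseteq C_t.$$

For a child $t'$, the program $H_{t'}$ shares only atoms of $\chi(t)\cap\chi(t')$ with the other rules and with $\chi(t)$. So $\mathrm{cl}_t(S)$ is the least set $S'$ with $S\subseteq S'\subseteq C_t$ that is closed under the rules at $t$ and contains $\mathrm{cl}_{t'}(S'\cap C_{t'})\cap C_t$ for each child $t'$ with $C_{t'}\ne\emptyset$. The state at $t$ is therefore a function of the states at its children and of the atoms of earlier SCCs in $\chi(t)$.

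Now let $S$ consist of the true atoms of $C_t$ that also lie in the parent bag, with $S=\emptyset$ at the root. Then $\mathrm{cl}_t(S)$ is the set of true atoms of $C_t$. One inclusion is clear. For the other, an atom that occurs in the subtree but not in the parent bag has all its rules in $H_t$. The inclusion follows by induction along a derivation in $H$.

*The acyclic program.* Encode each state in binary with fresh atoms. Define the state bits by the first function above. Define each original non-input atom at its topmost bag by the second. Each definition is a Boolean function, which we write with one rule per satisfying assignment.

The result is acyclic: order the atoms by SCC, and within an SCC list the state bits bottom-up and then the original atoms top-down. It computes $f_\Pi$. Adding to $\chi(t)$ the state bits of $t$ and of its children gives a TD.

*Number of bits.* Let $s=|C_t|$.

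- In the symmetric case, $H_t$ consists of facts and undirected edges. A partition and a subset of $C_t$ determine the state, so $O(s\log(s+1))$ bits suffice.
- In the linear case, the values of $\mathrm{cl}_t$ on the empty set and on singletons determine the state, so $O(s^2)$ bits suffice.
- In general, $O(2^s/\sqrt s)$ bits suffice (Burosch et al. 1991).

We recall the argument for the last bound. Split $C_t$ into sets $U_1,U_2$ of nearly equal size. A closure operator is determined by its closed sets, and $S$ is closed exactly if $\mathrm{cl}_t(S)\cap U_i\subseteq S$ for $i=1,2$. For fixed $S\cap U_i$, failure of condition $i$ is a monotone function of $S\cap U_{3-i}$. There are at most $3^{\binom j{\lfloor j/2\rfloor}}$ monotone Boolean functions of $j$ variables (Hansel 1966). Listing these functions takes $O(2^s/\sqrt s)$ bits.

In one bag, the numbers $s$ are at most $\iota$ and sum to at most $k+1$. The three bounds follow. ∎

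*Proof of Theorem 1.* Theorem 3 gives the upper bounds. For the lower bounds, put $g=\lfloor k/\iota\rfloor\ge k/(2\iota)$. Take $m=\iota-6$ in the general case and $r=\lfloor(\iota-7)/4\rfloor\ge2$ in the other two cases. Then $\rho\le\iota-5$, so Lemma 1 gives width at most $k$ and tightness width at most $\iota$.

In the symmetric, linear and general case, $L$ is $\Omega(\iota\log\iota)$, $\Omega(\iota^2)$ and $\Omega(2^\iota/\sqrt\iota)$, respectively. Theorem 2 completes the proof. ∎

### 4.2 Which Features Are Needed for Hardness?

**Corollary 1 (Plain Reachability).** *Let $k\ge15$. Over all digraphs of treewidth at most $k$, the largest circuit treewidth of the function in Example 1 is $\Theta(k^2)$. For undirected graphs, with one input per edge, it is $\Theta(k\log k)$.*

*Proof.* The upper bounds follow from Theorem 3. For the lower bounds, take the linear or symmetric construction with $\iota=k$, so that $g=1$. Let $G$ be the graph on the atoms of layer 1 given by the rules between them. It is a subgraph of the primal graph, so it has treewidth at most $k$. Each arc, or edge, is controlled by its own switch or data atom.

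For $g=1$, the settings in the proof of Lemma 2 enable rule (9) and exactly one fact, namely $\mathit{in}$ at the root. On these settings, $f_\Pi$ is reachability in $G$ from $\mathit{in}$ to $\mathit{out}$ at the root. The proof of Theorem 2 uses no other settings, so it applies to this reachability function. ∎

**Corollary 2 (Two Recursive Atoms).** *The general lower bound of Theorem 1 holds for negation-free programs with at most two recursive atoms per rule.*

*Proof.* Only the rules $e_{x,w}\leftarrow B_p$ can have more. Replace each by a chain of fresh atoms of the same layer that checks the body one atom at a time. Cover the chain by a path of bags, each holding the ports and selectors of $p$, the atom $e_{x,w}$, and two consecutive chain atoms. The function is unchanged, and the bounds of Lemma 1 still hold. ∎

## 5 Discussion and Conclusion

When the target may guess, recursion costs at most a factor $O(\log\iota)$ in treewidth. When it may not, the worst-case factor is $\Theta(\log\iota)$ for symmetric recursion, $\Theta(\iota)$ for linear recursion, and $\Theta(2^\iota/\iota^{3/2})$ once a rule may combine two recursive atoms. In each case, no translation into acyclic programs improves on the full dynamic programming state by more than a constant factor in the worst case.

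Two limitations lead to further questions. First, our hard instances are large. The digraphs of Corollary 1 have $2^{\Theta(k^2\log k)}$ vertices, and we do not determine the cost for digraphs of size polynomial in $k$. Second, the nesting of lookups uses the branching of the decomposition. We do not know whether reachability in digraphs of *pathwidth* $k$ also requires circuits of quadratic treewidth.

## A Proof of Correctness

*Proof of Lemma 2.* Set all data atoms outside the sets $Y_p$ to false. For each $c$-plan $P$ at a node $v$, we specify which rules are switched on. They involve only the subtree of $v$ and layers up to $c$. All other switches are off. The rules (8) are always present, but they have no effect unless rules (7) attach them to ports.

In the linear and symmetric cases, the *active graph* of a layer has an arc, or edge, for each rule between two atoms of that layer whose other body atoms are true. We maintain the following invariant whenever $\mathrm{val}(P)$ is defined.

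- In the general case, $\mathit{out}_{v,c}$ is derived exactly if $\mathrm{val}(P)=1$.
- In the other cases, no fact of layer $c$ is on, and the active graph of layer $c$ has a path from $\mathit{in}_{v,c}$ to $\mathit{out}_{v,c}$ exactly if $\mathrm{val}(P)=1$.

For the constant 0, switch on nothing. For the constant 1, switch on the second rule of (1). For a plan at a child, switch on its rules and the rules (2) for that child.

For a lookup with leaf $p$, switch on the rules of all subplans and the following rules, ignoring those omitted in the general case.

1. Along the path from $v$ to $p$: rules (2) and (3) in layer $c$, and the second rule of (5) for all indices below $c$.
2. For each $P_i$: rules (4) in layer $c$, for address bit $i$ and the child holding $P_i$.
3. For each $Q_i^\beta$, held by a child $u'$: the fact $\mathit{in}_{u',i}$ and the rule $z^\beta_{v,i}\leftarrow\mathit{out}_{u',i}$.
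4. At $p$, in layer $c$: rules (6), and for each $w\in\{0,1\}^{c-1}$ and each entry, the two rules (7) for this entry and the atom $x\in Y_p$ that encodes the pair.

The subplans occupy disjoint subtrees that avoid the path from $v$ to $p$. Each is attached only through the ports $\mathit{in}$ and $\mathit{out}$ of its top node, in its highest layer. Lower layers do not depend on higher ones. So the invariants of the subplans remain valid.

It follows that $z^\beta_{p,i}$ is true exactly if $\mathrm{val}(Q_i^\beta)=1$. Among the rules (8) at $p$ in layer $c$, only those for the selected string $w$ have all their selectors true. Rules (7) and (8) thus act as precisely the entries of $F_{p,w}$. Put $\alpha_i=\mathrm{val}(P_i)$.

In the general case, $b^i_p$ is derived exactly if $\alpha_i=1$. Hence $\mathit{out}_v$ is derived exactly if $F_{p,w}(\alpha)=1$.

In the linear case, $P_i$ and its wires act as an arc from $a^i_p$ to $b^i_p$ that is present exactly if $\alpha_i=1$. A path from $\mathit{in}_v$ to $\mathit{out}_v$ must therefore visit
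$$\mathit{in}_p,\ a^i_p,\ b^i_p,\ a^j_p,\ b^j_p,\ \mathit{out}_p$$
for some entry $a^j\leftarrow b^i$ of $F_{p,w}$ with $\alpha_i=\alpha_j=1$. Conversely, every such entry gives a path.

In the symmetric case, $P_i$ and its wires act as an undirected edge, and absent entries leave only pendant edges. Since $F_{p,w}$ is a perfect matching, its $r$ possible routes from $\mathit{in}_p$ to $\mathit{out}_p$ are internally disjoint. The same criterion therefore applies.

This proves the invariant. For the plan at the root, finally switch on rule (9) in layer $c$ and, where present, the fact $\mathit{in}$ of the root in layer $c$. ∎

## B Proof of the Schedule Lemma

*Proof of Lemma 3.* Put $M=16n^2\lambda$. Replace each $x\in\bigcup_pX_p$ throughout $\Pi'$ by a fresh atom $\tilde x$, and add the rule $\tilde x\leftarrow x$. The resulting program is acyclic and computes the same function. As $K\ge1$, it has a TD $(T,\chi)$ of width $K$ in which each such $x$ occurs only in its own leaf bag $\{x,\tilde x\}$. Choose the root so that its bag contains $\mathit{goal}$, and give each node at most two children.

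*Choosing the players' atoms.* For each $p$, start with the whole tree and repeat the following as long as possible. Take a lowest node whose remaining subtree holds more than $M/(2n)$ atoms of $X_p$, mark it, and delete that subtree. This marks fewer than $2n$ nodes, none of them a leaf of $T$.

Also mark the root, and close the marked set under least common ancestors (cf. Fomin et al. 2012). The closure at most doubles the set, so at most $4n^2$ nodes are marked. Call the components of $T$ without the marked nodes *regions*. They have three properties.

- There are at most $8n^2$ regions, since the top node of each is a child of a marked node.
- Each region is adjacent to at most two marked nodes. One is above it, and two below it would have their least common ancestor inside it.
- Each region holds at most $M/(2n)$ atoms of each $X_p$.

The regions with fewer than $\lambda$ atoms of $X_p$ hold fewer than $8n^2\lambda=M/2$ of them in total. So more than $n$ regions hold at least $\lambda$ atoms of $X_p$. We can therefore choose distinct regions $T_1,\dots,T_n$ and sets $Y_p\subseteq X_p$ of $\lambda$ atoms located in $T_p$.

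*The schedule.* Let $Z$ be the union of the marked bags. It contains $\mathit{goal}$ and no atom of any $Y_p$. Let $Z_p$ consist of the atoms of $Z$ that occur in a bag of $T_p$. By connectedness, they lie in the marked bags adjacent to $T_p$. Hence $|Z_p|\le2(K+1)$.

Fix a topological order of the dependency graph. Go through the non-input atoms $a\in Z$ in this order, and for each list the players $p$ with $a\in Z_p$. This is the schedule. It satisfies item 1 and does not depend on any input values.

*The questions.* Fix the inputs outside $\bigcup_pY_p$, and assign each rule to a node whose bag covers it. We determine the values of the atoms of $Z$ in topological order. Input atoms in $Z$ are already fixed. Let $a$ be the next non-input atom.

An atom outside $Z$ occurs in only one region, and all its rules are assigned to that region. By induction along the topological order, every atom of a region that precedes $a$ is determined by the inputs in that region and the atoms of $Z$ preceding $a$.

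For each $p$ with $a\in Z_p$, we may therefore ask whether some rule with head $a$ assigned to $T_p$ has a true body. Given what is already known, this is a question about $Y_p$ alone. Every other rule with head $a$ is assigned to a marked node or to a region whose inputs are all fixed, so the truth of its body is known. The answers thus determine $a$.

In the end we know all atoms of $Z$, including $\mathit{goal}$. ∎
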